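# Unavoidable Ties in Stable Selections of Efficient Solutions of Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be a compact metric space of finite dimension $n\ge1$. We prove that every upper semicontinuous, compact-valued rule for choosing solutions from the compact feasible subsets of $X$ returns the whole of some connected feasible set of dimension at least $n-1$. Any $k\le n$ such rules do so on a common set of dimension at least $n-k$. For most continuous vector objectives, in the sense of Baire category, the additive weight method never returns a set of dimension above $n-1$. It is therefore optimal, in this respect, among all such selections of efficient solutions. The proof extends Hurewicz's theorem on the fibers of a map into $R^k$ to maps that depend on the fiber itself.

**Keywords** Vector optimization · Additive weight method · Upper semicontinuous selections · Efficient solutions · Covering dimension

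## 1 Introduction

The behavior of efficient solutions under perturbations of the objective or of the feasible set is a classical subject [1–3]. A basic difficulty is that the efficient solution mapping is not upper semicontinuous. Xiang and Yin [4] observed that it is *partly* upper semicontinuous: the minimizers of a positively weighted sum of the objectives form an upper semicontinuous submapping. They also showed that, for a fixed weight, this submapping is single-valued at most problems.

At the remaining problems the additive weight method produces ties. If the feasible set lies in a level set of the weighted sum, every feasible point is returned. Can a better method stay stable and always return a short list, or at least a set of low dimension? On convex feasible sets this can happen (Example 2.1). For a method that minimizes one fixed continuous function over arbitrary compact sets, it is excluded by Hurewicz's theorem [5]: on an $n$-dimensional compact metric space, such a function has a level set of dimension at least $n-1$. Many methods, however, adapt their weights or reference points to the problem, and a general upper semicontinuous selection need not minimize any fixed function.

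The closest earlier work that we know is topological. Single-valued continuous selections from the subsets, or the subcontinua, of a metric continuum exist only for special spaces of dimension at most one [6, 7]. Bula [8] proved that an open map of compact metric spaces with perfect fibers and finite-dimensional range admits two disjoint closed sets meeting every fiber. Dranishnikov [9] showed that this can fail for an infinite-dimensional range. Related ideas are used in the study of spaces of subcontinua [10, 11]. These results do not give the dimension of the ties of an arbitrary rule. Gromov's waist theorem [12] bounds from below the size of some fiber of a fixed map.

We answer the question for every finite-dimensional compact metric space $X$. We first prove that if a map $u(A,\cdot):X\to R^k$ depends continuously on a continuum $A\subset X$, then some $A$ of dimension at least $\dim X-k$ lies in a fiber of its own map. We deduce that every stable rule has a tie of dimension at least $\dim X-1$, and we show that additive weights attain this bound for most objectives when $\dim X\geq1$. We then obtain consequences for discontinuous and randomized methods, and a sharp area bound on the cube. These results concern perturbations of the feasible set. A last theorem treats perturbations of the objective alone, which is the setting of [4].

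## 2 Optimality of the Additive Weight Method

Let $(X,d)$ be a nonempty compact metric space. We write $C_m(X)$ for the space of continuous maps $X\to R^m$ with the uniform norm, $|\cdot|$ for the maximum norm, and $I=[-1,1]$. Dimension means covering dimension. Let $K(X)$ be the space of nonempty compact subsets of $X$ with the Hausdorff metric, and $K_c(X)$ the subspace of connected ones, called continua. Both spaces are compact.

For $f\in C_m(X)$ and $A\in K(X)$, consider

$$\text{(VP)}\qquad \min f(x),\quad\text{s.t. } x\in A.$$

A point $x\in A$ is efficient if no $y\in A$ satisfies $f(y)\le f(x)$ componentwise and $f(y)\ne f(x)$. Let $S(f,A)$ be the set of efficient solutions. For $w\in R^m$, let $T(f,w,A)$ be the set of minimizers of $\sum_i w_if_i$ on $A$.

**Definition 2.1** A *stable rule* is an upper semicontinuous mapping $\Phi$ that assigns to each $A\in K(X)$ a nonempty compact set $\Phi(A)\subset A$. It is *efficient for $f$* if $\Phi(A)\subset S(f,A)$ for all $A$. A *tie* of $\Phi$ is a continuum $A$ with $\Phi(A)=A$.

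**Remark 2.1** Since $X$ is compact, upper semicontinuity with compact values is equivalent to closedness of the graph. If all $w_i>0$, then $T(f,w,\cdot)$ is a stable rule that is efficient for $f$.

**Example 2.1** Let $X=[0,1]^2$ and $f(x)=x$. Let $\Phi(A)$ consist of the points of $A$ nearest, in the Euclidean norm, to the ideal point $(\min_Ax_1,\min_Ax_2)$. This rule is stable and efficient, and it is single-valued on convex sets.

Put $a=(0.5,0.3)$, $b=(0.7,0)$ and $c=(0,1)$. Then $\Phi(\{a,b\})=\{b\}$ and $\Phi(\{a,b,c\})=\{a\}$, so $\Phi$ does not minimize a fixed function. Nevertheless, it has a one-dimensional tie, namely the quarter of the unit circle contained in $X$.

We use three classical facts from dimension theory [5, 13].

**Lemma 2.1** *All spaces in this statement are compact and metric.*

(i) *If $E\to M$ is continuous, $\dim M\le k$, and all fibers have dimension at most $r$, where $k,r\ge0$, then $\dim E\le k+r$.*

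(ii) *If $\dim P\le N+k$, where $k\ge-1$, then every continuous map $P\to R^N$ is a uniform limit of continuous maps whose zero sets have dimension at most $k$. For $k=-1$ these zero sets are empty.*

(iii) *Let $\kappa_i:Y_i\to H$, $i=1,2,\dots$, be continuous, with $\dim Y_i\le k$. Then there are a space $M'$ with $\dim M'\le k$ and continuous maps $\iota_i:Y_i\to M'$ and $\theta:M'\to H$ such that $\kappa_i=\theta\circ\iota_i$ for all $i$.*

Statement (i) is Hurewicz's theorem. Statement (ii) follows from the partition theorem, applied to one coordinate at a time. Statement (iii) is Mardešić's factorization theorem [14], applied to the Čech–Stone compactification of the disjoint union of the $Y_i$, which has dimension at most $k$.

The next notion goes back to Holsztyński [15].

**Definition 2.2** A continuous map $g:E\to I^n$ on a compact metric space is *universal* if, for every continuous $c:E\to(-1,1)^n$, there is $z\in E$ with $g(z)=c(z)$. It is *stably universal* if $\mathrm{id}\times g:I^N\times E\to I^{N+n}$ is universal for every $N$.

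**Lemma 2.2**

(i) *If there is a universal map $E\to I^n$, then $\dim E\ge n$.*

(ii) *A homeomorphism onto $I^n$ is stably universal.*

(iii) *If $2\le\dim X=n<\infty$, there is a stably universal map $X\to I^n$.*

*Proof* (i) Let $\dim E<n$ and let $g:E\to I^n$ be continuous. Lemma 2.1(ii) gives a map $g'$ without zeros such that $|g-g'|<1$. Then $g$ never equals $c=g-g'$.

(ii) This is Brouwer's theorem.

(iii) Since $\dim X>n-1$, some continuous map from a closed set $Y\subset X$ to $\partial I^n$ has no extension $X\to\partial I^n$. Extend it to $g:X\to I^n$. Since $\dim X\le n$, Hopf's extension theorem [5] shows that

$$g^*:\check H^n(I^n,\partial I^n)\to\check H^n(X,Y)$$

is nonzero in integral Čech cohomology. Put $\tilde g=\mathrm{id}\times g$ and $Y'=(\partial I^N\times X)\cup(I^N\times Y)$. By the suspension isomorphism,

$$\tilde g^*:\check H^{N+n}(I^{N+n},\partial I^{N+n})\to\check H^{N+n}(I^N\times X,Y')$$

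is nonzero.

Suppose that a continuous map $c$ into the open cube never equals $\tilde g$. Move $\tilde g(z)$ to the boundary along the ray from $c(z)$ through $\tilde g(z)$. This homotopy is stationary on $Y'$ and ends in $\partial I^{N+n}$. Hence $\tilde g^*=0$, a contradiction. □

From now on, $X$ is embedded isometrically in a Banach space, and $\hat X$ denotes its closed convex hull, which is compact. Components of level sets can jump when a function is perturbed. The next lemma replaces these jumps by continuous motion. It uses the familiar contraction of a hyperspace by growing its members; see [16].

**Lemma 2.3** *Let $P$ be a finite simplicial complex. For each vertex $j$, let $\Gamma_j\subset\hat X$ be a nonempty connected union of finitely many segments, possibly degenerate. Assume that $\Gamma_i\cap\Gamma_j\neq\emptyset$ whenever $i$ and $j$ lie in a common simplex. Then there is a continuous $\kappa:P\to K_c(\hat X)$ such that, for every simplex $\sigma$ and every point $t$ of $\sigma$,*

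$$\Gamma_j\subset\kappa(t)\subset\Gamma_\sigma\quad\text{for some vertex } j \text{ of }\sigma,\tag{1}$$

*where $\Gamma_\sigma$ is the union of the $\Gamma_i$ over the vertices of $\sigma$.*

*Proof* The set $\Gamma_\sigma$ is a finite connected graph, and its path metric $d_\sigma$ induces its topology. Let $H_\sigma$ be the space of subcontinua of $\Gamma_\sigma$ that contain $\Gamma_j$ for some vertex $j$ of $\sigma$. The mapping

$$(L,r)\mapsto\{z\in\Gamma_\sigma: d_\sigma(z,L)\le r\}$$

sends $H_\sigma\times[0,\infty)$ into $H_\sigma$. It is 1-Lipschitz in each variable for the Hausdorff metric of $d_\sigma$. Its value is $L$ for $r=0$, and $\Gamma_\sigma$ when $r$ is the diameter of the graph. Thus $H_\sigma$ is contractible. Also, $H_\tau\subset H_\sigma$ for each face $\tau$ of $\sigma$.

Set $\kappa(j)=\Gamma_j$ at the vertices, and proceed by induction on the skeleta. Once $\kappa$ is defined on $\partial\sigma$, it maps $\partial\sigma$ into $H_\sigma$, so it extends to a continuous map $\sigma\to H_\sigma$. □

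Fix $k\ge1$ and a continuous map $u:K_c(X)\times X\to R^k$. Extend it to $K_c(\hat X)\times\hat X$ by Tietze's theorem, and put

$$\operatorname{osc}(L)=\max_{x,y\in L}|u(L,x)-u(L,y)|,\qquad \mathcal F(u)=\{A\in K_c(X):\operatorname{osc}(A)=0\}.$$

The function $\operatorname{osc}$ is continuous, so $\mathcal F(u)$ is compact.

The following lemma is the main step, and it rests on a dimension count. We approximate the maps $u(L,\cdot)$ within a family with $N$ parameters. The components of their fibers then depend on $N+k$ parameters. Asking a component to reproduce its own map imposes $N$ equations and leaves $k$ parameters.

**Lemma 2.4** *For every $\varepsilon>0$ there are an integer $N$ and a continuous map $e:I^N\times X\to(-1,1)^N$ with the following property. Put $Z=\{(v,x):e(v,x)=v\}$. There are a compact metric space $Y$ with $\dim Y\le k$ and continuous maps $\varphi:Z\to Y$ and $\kappa:Y\to K_c(\hat X)$ such that, for every $(v,x)\in Z$, the continuum $L=\kappa(\varphi(v,x))$ satisfies*

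$$d(x,L)\le\varepsilon,\qquad \max_{y\in L}d(y,X)\le\varepsilon,\qquad \operatorname{osc}(L)\le6\varepsilon.\tag{2}$$

*Proof* (I) *Reduction to finitely many parameters.* By uniform continuity, there are $L_1,\dots,L_N\in K_c(\hat X)$ and a partition of unity $\alpha_1,\dots,\alpha_N$ on $K_c(\hat X)$ such that $\sum_l\alpha_l(L)u(L_l,x)$ is uniformly within $\varepsilon$ of $u(L,x)$. Define

$$a(L)=\tfrac12(\alpha_1(L),\dots,\alpha_N(L)),\qquad h(v,x)=2\sum_lv_l\,u(L_l,x).$$

Then $|a(L)|\le1/2$ and

$$|u(L,x)-h(a(L),x)|\le\varepsilon.\tag{3}$$

Choose $0<\delta<\min\{1,\varepsilon\}/4$ so that, on $I^N\times\hat X$,

$$|v-v'|\le3\delta,\quad d(x,x')\le4\delta\quad\Longrightarrow\quad|h(v,x)-h(v',x')|\le\varepsilon.\tag{4}$$

(II) *A complex of dimension at most $N+k$.* Define $\pi:I^N\times X\to R^{N+k}$ by $\pi(v,x)=(v,h(v,x))$. Cover its image by finitely many open sets of diameter at most $\delta$, with no point in more than $N+k+1$ of them.

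For each member $O$ of this cover, let $X_O$ be the projection of $\pi^{-1}(O)$ to $X$. Call two points of the open set $X_O$ equivalent if they are joined by a finite chain in $X_O$ with steps shorter than $\delta$. The classes are open. There are finitely many of them, because distinct classes are at distance at least $\delta$.

List all pairs consisting of a set $O$ and one of its classes as $(O_j,D_j)$, and put

$$W_j=\pi^{-1}(O_j)\cap(I^N\times D_j).$$

The set $W_j$ projects onto $D_j$. The $W_j$ form an open cover of $I^N\times X$, and no point lies in more than $N+k+1$ of them. Their nerve $P$ therefore has dimension at most $N+k$. Let $\varphi:I^N\times X\to P$ be the map given by a subordinate partition of unity.

(III) *Continua attached to the complex.* Choose a finite set $F\subset X$ with $d(x,F)<\delta$ for all $x\in X$. Put $F_j=\{p\in F:d(p,D_j)<\delta\}$. Let $\Gamma_j$ be the union of the segments $[p,q]$ with $p,q\in F_j$ and $d(p,q)\le3\delta$.

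Replacing the points of a chain in $D_j$ by nearby points of $F$ shows that $\Gamma_j$ is connected. Every point of $D_j$ is within $\delta$ of a point of $\Gamma_j$, and every point of $\Gamma_j$ is within $4\delta$ of a point of $D_j$. If $W_i\cap W_j\ne\emptyset$, then $D_i\cap D_j\neq\emptyset$, and hence $F_i\cap F_j\ne\emptyset$. Lemma 2.3 now gives a continuous $\kappa:P\to K_c(\hat X)$ satisfying (1).

(IV) *The $N$ equations.* Choose $(v^j,x^j)\in W_j$. Let $b:P\to I^N$ be affine on simplices, with $b(j)=v^j$. Since $|v-v^j|\le\delta$ on $W_j$, we have $|b(\varphi(v,x))-v|\le\delta$.

By Lemma 2.1(ii), there is a continuous $\gamma:P\to R^N$ within $\delta$ of $b-a\circ\kappa$ such that $Y=\gamma^{-1}(0)$ has dimension at most $k$. Put $e(v,x)=v-\gamma(\varphi(v,x))$. Then

$$|e(v,x)-a(\kappa(\varphi(v,x)))|\le2\delta.\tag{5}$$

Thus $|e|<1$. Moreover $Z=\varphi^{-1}(Y)$, so we may restrict $\varphi$ to $Z$ and $\kappa$ to $Y$.

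(V) *Proof of (2).* Let $(v,x)\in Z$ and $L=\kappa(\varphi(v,x))$. By (5), $|v-a(L)|\le2\delta$. The indices $j$ with $(v,x)\in W_j$ span a simplex containing $\varphi(v,x)$. By (1), $L\supset\Gamma_j$ for one of these indices. As $x\in D_j$, we obtain $d(x,L)\le\delta$.

Now let $y\in L$. By (1), $y\in\Gamma_i$ for some $i$ with $(v,x)\in W_i$. There is $(v',x')\in W_i$ with $d(y,x')\le4\delta$, so $d(y,X)\le\varepsilon$. Both $\pi(v,x)$ and $\pi(v',x')$ belong to $O_i$, which gives

$$|v-v'|\le\delta,\qquad|h(v,x)-h(v',x')|\le\delta.$$

In particular, $|a(L)-v'|\le3\delta$. It follows from (3) and (4) that

$$|u(L,y)-h(v,x)|\le\varepsilon+\varepsilon+\delta\le3\varepsilon.$$

Since $h(v,x)$ does not depend on $y$, we conclude that $\operatorname{osc}(L)\le6\varepsilon$. □

We now pass to the limit and find a $k$-parameter family of members of $\mathcal F(u)$ that sweeps out $X$. The principle that a parametrized set of fixed points retains the topology of the parameter space is familiar from Dold's work [17].

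**Theorem 2.1** *Let $X$ be a compact metric space and let $u:K_c(X)\times X\to R^k$ be continuous. There are a compact metric space $M$ with $\dim M\le k$ and a continuous map $\theta:M\to\mathcal F(u)$ with the following property. For every stably universal $g:X\to I^n$, the map $(t,x)\mapsto g(x)$ is universal on*

$$E=\{(t,x)\in M\times X: x\in\theta(t)\}.$$

*Proof* Apply Lemma 2.4 with $\varepsilon=1/i$ to obtain $N_i,e_i,Z_i,Y_i,\varphi_i,\kappa_i$. By Lemma 2.1(iii), $\kappa_i=\theta\circ\iota_i$, where $\theta:M'\to K_c(\hat X)$ and $\dim M'\le k$. Let $M=\theta^{-1}(\mathcal F(u))$. Then $M$ and $E$ are compact, and $\dim M\le k$.

Let $c:E\to(-1,1)^n$ be continuous. Extend it to $M'\times X$, keeping its values in the open cube. In the same way, extend the map

$$(v,x)\mapsto c(\iota_i(\varphi_i(v,x)),x)$$

from $Z_i$ to a continuous map $c_i:I^{N_i}\times X\to(-1,1)^n$.

Since $g$ is stably universal, $\mathrm{id}\times g$ agrees with $(e_i,c_i)$ at some point $(v_i,x_i)$. This point lies in $Z_i$. With $t_i=\iota_i(\varphi_i(v_i,x_i))$, we have $g(x_i)=c(t_i,x_i)$.

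Pass to a subsequence along which $(t_i,x_i)\to(t,x)$. By (2), the continuum $\theta(t)$ contains $x$, lies in $X$, and has zero oscillation. Thus $(t,x)\in E$ and $g(x)=c(t,x)$. □

**Theorem 2.2** *Let $\dim X=n<\infty$ and $1\le k\le n$. For every continuous $u:K_c(X)\times X\to R^k$, there is a continuum $A\subset X$ such that*

$$u(A,\cdot)\text{ is constant on }A,\qquad \dim A\ge n-k.$$

*Proof* If $k=n$, take a singleton. Otherwise $n\ge2$, and Lemma 2.2 together with Theorem 2.1 gives $\dim E\ge n$. The fibers of the projection $E\to M$ are copies of the continua $\theta(t)\in\mathcal F(u)$. If all of them had dimension at most $n-k-1$, Lemma 2.1(i) would give $\dim E\le n-1$. □

When $u$ does not depend on $A$, this is Hurewicz's theorem for maps into $R^k$. Allowing the dependence on $A$ lets us treat all stable rules.

**Theorem 2.3** *Let $\dim X=n<\infty$ and $1\le k\le n$. Any stable rules $\Phi_1,\dots,\Phi_k$ have a common tie of dimension at least $n-k$. In particular, every stable rule has a tie of dimension at least $n-1$.*

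*Proof* Let $u_i(A,x)$ be the distance from $(A,x)$ to the graph of $\Phi_i$ in $K(X)\times X$. Apply Theorem 2.2 to $u=(u_1,\dots,u_k)$. On the resulting continuum $A$, each $u_i(A,\cdot)$ is constant. It vanishes on the nonempty subset $\Phi_i(A)$, hence on all of $A$. As the graph is closed, $\Phi_i(A)=A$. □

**Remark 2.2** The same proof applies to rules defined only on connected feasible sets. If $2\le\dim X<\infty$, it follows that no stable rule has only finite, countable or totally disconnected values.

The matching upper bound is a general position argument of a classical kind; compare Roberts [18].

**Theorem 2.4** *Let $1\le\dim X=n<\infty$. There is a dense $G_\delta$ set $Q\subset C_m(X)$ such that*

$$\dim\bigcap_{i=1}^kT(f,w^i,A)\le n-k$$

*for all $f\in Q$, all $A\in K(X)$, all $1\le k\le\min\{m,n\}$, and all linearly independent $w^1,\dots,w^k\in R^m$.*

*Proof* The intersection lies in $f^{-1}(L)$ for an affine subspace $L$ of codimension $k$. Let $Q_{k,\varepsilon}$ be the set of $f$ with the following property: for every such $L$, the set $f^{-1}(L)$ is covered by finitely many open subsets of $X$ of diameter less than $\varepsilon$, with no point in more than $n-k+1$ of them. It suffices to prove that each $Q_{k,\varepsilon}$ is open and dense, and to put $Q=\bigcap_{k,j}Q_{k,1/j}$.

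(I) *Openness.* Suppose that $f_i\to f\in Q_{k,\varepsilon}$ and that the property fails for $f_i$ and $L_i$. Each $L_i$ meets $f_i(X)$, so we may assume that $L_i\to L$. By compactness, an open cover of $f^{-1}(L)$ also covers $f_i^{-1}(L_i)$ for large $i$. This is a contradiction.

(II) *Density.* Using the nerve of a fine cover, approximate a given $f$ by $g\circ\varphi$. Here $\varphi$ maps $X$ into a polyhedron $P$ of dimension at most $n$, its fibers have diameter less than $\varepsilon$, and $g$ is affine on simplices. Choose $\eta>0$ such that subsets of $P$ of diameter less than $\eta$ have preimages of diameter less than $\varepsilon$. Put $q=k(m+1)$, and subdivide $P$ so that its mesh is less than $\eta/(3q)$.

Write $L=\pi^{-1}(0)$, where $\pi:R^m\to R^k$ is affine and surjective. Call a simplex $\sigma$ *bad* for $\pi$ if $\dim(\sigma\cap g^{-1}(L))>n-k$. If the vectors $\pi(g(p))$ at the vertices $p$ of $\sigma$ have rank $r$, then $\dim(\sigma\cap g^{-1}(L))\le\dim\sigma-r$. For a bad simplex this forces $r<k$ and $r<\dim\sigma$. Hence a bad simplex has a set of at most $k$ vertices at which these vectors are linearly dependent.

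For fixed $\pi$, such a dependence is a proper algebraic condition on the values of $g$ at those vertices. Dependence on $q+1$ disjoint vertex sets thus has codimension at least $q+1$. The maps $\pi$ have $q$ parameters. Consequently, the vertex values for which some $\pi$ has $q+1$ disjoint bad simplices lie in a semialgebraic set of positive codimension. Perturb $g$ slightly to avoid this set.

Fix $\pi$, and let $\Sigma$ be the union of its bad simplices. A maximal disjoint family of bad simplices has at most $q$ members, and every bad simplex meets one of them. Each component of $\Sigma$ therefore has diameter less than $\eta$.

In $g^{-1}(L)$, collapse the part lying in each component of $\Sigma$ to a point. The quotient is a compact metrizable space, consisting of finitely many points and the $\sigma$-compact set $g^{-1}(L)\setminus\Sigma$. By the countable sum theorem, its dimension is at most $n-k$. The set $(g\circ\varphi)^{-1}(L)$ maps to this quotient with fibers of diameter less than $\varepsilon$, so it has the required cover. Thus $g\circ\varphi\in Q_{k,\varepsilon}$. □

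Theorems 2.3 and 2.4 combine as follows.

**Corollary 2.1** *Let $1\le\dim X<\infty$. For every $f$ in a dense $G_\delta$ subset of $C_m(X)$,*

$$\min_\Phi\ \max_{A\in K(X)}\dim\Phi(A)=\dim X-1,$$

*where $\Phi$ ranges over the stable rules that are efficient for $f$. The minimum is attained by $T(f,w,\cdot)$ for every strictly positive weight $w$.*

## 3 Further Properties of Selection Rules

Giving up continuity turns ties into complete instability. This applies, for example, to any method that solves finite discretizations of (VP).

**Corollary 3.1** *Let $1\le\dim X=n<\infty$, and let $s$ assign a point $s(D)\in D$ to every nonempty finite $D\subset X$. There is a continuum $A$ with $\dim A\ge n-1$ such that, for every $x\in A$, some sequence of finite sets satisfies $D_i\to A$ and $s(D_i)\to x$.*

*Proof* Finite sets are dense in $K(X)$, and $X$ is compact. The closure of the graph of $s$ is therefore the graph of a stable rule. Apply Theorem 2.3. □

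Randomization does not remove ties either. Let $\mathcal P(A)$ be the set of Borel probability measures carried by $A$. A *stable lottery* is a weakly continuous map $A\mapsto\mu_A$ from $K(X)$ to $\mathcal P(X)$ with $\mu_A\in\mathcal P(A)$.

**Theorem 3.1** *Let $\dim X=n<\infty$ and $1\le k\le n$.*

(i) *Any $k+1$ stable lotteries coincide at some continuum of dimension at least $n-k$.*

(ii) *For every stable lottery $\mu$, there is a continuum $A$ with $\operatorname{supp}\mu_A=A$ and $\dim A\ge n-1$.*

*Proof* (i) Take a sequence $(\psi_j)$ dense in the unit ball of $C_1(X)$. The map $J\mu=(2^{-j}\int\psi_j\,d\mu)_j$ embeds $\mathcal P(X)$ affinely and homeomorphically in $\ell^2$. Given lotteries $\mu^0,\dots,\mu^k$, apply Theorem 2.2 to

$$u_i(A,x)=\langle J\delta_x,\ J\mu^i_A-J\mu^0_A\rangle,\qquad i=1,\dots,k.$$

Since $u_i(A,\cdot)$ is constant on the resulting continuum $A$,

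$$0=\int u_i(A,\cdot)\,d(\mu^i_A-\mu^0_A)=\|J\mu^i_A-J\mu^0_A\|^2.$$

(ii) The mapping $A\mapsto J\mathcal P(A)$ is lower semicontinuous, with nonempty closed convex values in a separable Banach space. By Michael [19, Lemma 5.2], it has countably many continuous selections $A\mapsto J\nu^j_A$, $j\ge1$, whose values are dense in $J\mathcal P(A)$ for every $A$. Then $\nu_A=\sum_j2^{-j}\nu^j_A$ is a stable lottery with $\operatorname{supp}\nu_A=A$. Apply (i) to $\mu$ and $\nu$. □

On a convex body, some tie is large in measure as well. For a bounded open convex set $\Omega\subset R^n$, let

$$h(\Omega)=\inf\left\{\frac{\operatorname{Per}(U;\Omega)}{\operatorname{vol}U}:\ U\subset\Omega,\ 0<\operatorname{vol}U\le\tfrac12\operatorname{vol}\Omega\right\}$$

be its Cheeger constant. We write $\mathcal H^{n-1}$ for Hausdorff measure, normalized as surface area.

**Theorem 3.2** *Let $X\subset R^n$, $n\ge2$, be compact and convex with nonempty interior $\Omega$. Every stable rule has a tie $A$ such that each component of $\Omega\setminus A$ has at most half the volume of $\Omega$. This tie satisfies*

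$$\mathcal H^{n-1}(A)\ge\tfrac12h(\Omega)\operatorname{vol}\Omega.$$

*For $X=[0,1]^n$ we obtain $\mathcal H^{n-1}(A)\ge1$, and this constant is best possible.*

*Proof* (I) Apply Theorem 2.1, with $k=1$, to the function $u$ from the proof of Theorem 2.3. Every $\theta(t)$ is then a tie. Suppose that each $\Omega\setminus\theta(t)$ has a component of more than half the volume. Choose in it a compact path-connected set $D_t$ that also has more than half the volume. Any two of these sets meet.

The sets $\{s:\theta(s)\cap D_t=\emptyset\}$ form an open cover of $M$. Since $\dim M\le1$, it has a finite open refinement $(V_i)$ whose nerve is a graph. For each $i$, let $D_i$ be one of the sets $D_t$ that misses $\theta(s)$ for all $s\in V_i$.

Send the vertex $i$ to a point of $D_i$, and the edge $ij$ to a path in $D_i\cup D_j$ joining the chosen points. Composing with a canonical map from $M$ to the nerve, we get a continuous $c:M\to\Omega$ with $c(t)\notin\theta(t)$ for all $t$.

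Let $g:X\to I^n$ be a homeomorphism carrying $\Omega$ onto the open cube. By Lemma 2.2(ii) and Theorem 2.1, $g(x)=g(c(t))$ for some $t$ and some $x\in\theta(t)$. This is a contradiction, so a tie $A$ with the first property exists.

(II) We may assume that $\mathcal H^{n-1}(A)<\infty$. Then $A$ has zero volume, and the components $U_i$ of $\Omega\setminus A$ have finite perimeter. Moreover, $\operatorname{Per}(U_i;\Omega)$ is the $\mathcal H^{n-1}$ measure of the set of points of $\Omega$ at which $U_i$ has density $1/2$; see [20, Sect. 3.5]. Such points lie in $A$, and each is counted for at most two indices. Therefore

$$2\mathcal H^{n-1}(A)\ge\sum_i\operatorname{Per}(U_i;\Omega)\ge h(\Omega)\operatorname{vol}\Omega.$$

In the unit cube, Hadwiger's inequality states that $\operatorname{Per}(U;\Omega)\ge4\operatorname{vol}U\,(1-\operatorname{vol}U)$; see [21]. Thus $h(\Omega)\ge2$. The rule that minimizes the first coordinate returns only sets of area at most $1$, so the bound is sharp. □

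**Remark 3.1** Theorem 2.1 also recovers the theorem of Levin and Sternfeld [10] that $K_c(X)$ is infinite-dimensional when $2\le\dim X=n<\infty$. Take $g$ from Lemma 2.2(iii), and let $\mathcal Y$ be the compact family of continua $A$ with $\operatorname{diam}g(A)\ge1/2$.

For every continuous real-valued $u$, some $\theta(t)$ belongs to $\mathcal Y$. Otherwise, a partition of unity gives a continuous $g':M\to R^n$ with $|g(x)-g'(t)|<1/2$ on $E$. By Lemma 2.1(ii) we may take $g'$ without zeros, and then $c=g-g'$ contradicts universality.

If $\mathcal Y$ were finite-dimensional, Bula's theorem quoted in Sect. 1 would give two disjoint closed subsets of $\{(A,x):x\in A\in\mathcal Y\}$, each projecting onto $\mathcal Y$. A Urysohn function $u$ separating them would satisfy $\mathcal F(u)\cap\mathcal Y=\emptyset$, which is impossible.

Finally, we fix the feasible set and perturb the objective, as in [4]. Let $\mathbf 1=(1,\dots,1)$. If $\sum_iw_i=1$, the additive weight method returns all of $X$ for the objective $f-(\sum_iw_if_i)\mathbf 1$. Every upper semicontinuous, compact-valued part of the efficient solution mapping behaves in the same way.

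**Theorem 3.3** *Let $X$ be a compact metric space. Let $S_0$ be upper semicontinuous on $C_m(X)$, with nonempty compact values $S_0(f)\subset S(f,X)$.*

(i) *For every $f\in C_m(X)$, there is $h\in C_1(X)$ such that $S_0(f+h\mathbf 1)=X$.*

(ii) *If $X$ is uncountable and $m\ge2$, there is $f'\in C_m(X)$ such that $f'(S_0(f'))$ is homeomorphic to $I^{m-1}$.*

*Proof* (i) Put $\rho(x,y)=d(x,y)+|f(x)-f(y)|$ and fix $x_0\in X$. The set $H$ of real functions that vanish at $x_0$ and are 1-Lipschitz for $\rho$ is compact and convex in $C_1(X)$. For $h\in H$, let $u_h(x)$ be the distance from $(f+h\mathbf 1,x)$ to the graph of $S_0$, which is closed. Define

$$h^*(x)=\min_{y\in X}\{h(y)-u_h(y)+\rho(x,y)\}.$$

The map $h\mapsto h^*-h^*(x_0)$ sends $H$ continuously into itself. By Schauder's theorem, $h^*=h-c$ for some $h\in H$ and some constant $c$. Taking $y=x$ in the minimum gives $u_h\le c$.

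Let $x\in S_0(f+h\mathbf 1)$, and let $y$ attain the minimum that defines $h^*(x)$. Then

$$h(x)-h(y)=\rho(x,y)+c-u_h(y)\ge\rho(x,y).$$

Hence $f_i(y)+h(y)\le f_i(x)+h(x)-d(x,y)$ for every $i$. Since $x$ is efficient, $y=x$, and so $c=u_h(x)=0$. Thus $u_h\equiv0$, which proves (i).

(ii) The space $X$ contains a Cantor set. By Tietze's theorem, some $f\in C_m(X)$ maps $X$ onto an $(m-1)$-dimensional cube in the hyperplane $\sum_iy_i=0$. Take $f'=f+h\mathbf 1$ from (i). Projection along $\mathbf 1$ maps the compact set $f'(X)$ onto this cube. It is injective on $f'(X)$, because every point of $X$ is efficient for $f'$. □

## 4 Conclusions

We have determined how small, in dimension, an upper semicontinuous, compact-valued part of the efficient solution mapping can be when the feasible set varies in a compact metric space of finite dimension $n\ge1$.

In Sect. 2, an extension of Hurewicz's theorem showed that every stable rule has a tie of dimension at least $n-1$, and that $k\le n$ rules have a common tie of dimension at least $n-k$. For most objectives, the additive weight method attains the first bound for all positive weights at once.

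In Sect. 3, we found corresponding obstructions for discontinuous methods, stable lotteries, and perturbations of the objective, together with a sharp area bound on the cube. We have not determined the dimension of ties in general infinite-dimensional compact spaces, nor the sharp measure of common ties of two or more rules.
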